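# A converse to the decomposition theorem for convex vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study vector equilibrium problems on compact convex subsets of Euclidean spaces, governed by continuous bifunctions with finitely many components, each convex in the second argument. Their weak solutions are known to be the proper solutions of their subproblems. We determine, up to homeomorphism and with the dimension of the feasible set left free, all systems of sets that occur as the weak, strong and proper solution sets of the subproblems. Besides the known decomposition formula and some elementary conditions there is exactly one restriction, a condition in stable homotopy. For triangulable families of weak solution sets it is equivalent to a homological degree condition when there are at most four criteria, and strictly stronger from five criteria on. We also show that, on a feasible set of dimension $d\ge 2$, the weak solution set is acyclic whenever those of all subproblems with at most $2d-1$ criteria are acyclic. The number $2d-1$ is best possible.

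**Keywords** Vector equilibrium problem · Decomposition · Proper solution · Stable homotopy · Helly-type theorem

## 1 Introduction

A standard way to study a problem with many criteria is to pass to the subproblems that retain only some of them. Lowe et al. (1984) showed that the weakly efficient solutions of a convex multi-criteria problem are the efficient solutions of its subproblems. Popovici (2017) carried this over to vector equilibrium problems and replaced efficient solutions by proper ones. For convex problems in $d$ variables, Helly's theorem shows that subproblems with at most $d+1$ criteria are enough (see Ward 1989; Ehrgott and Nickel 2002; Popovici 2008).

These formulae treat one solution at a time. They do not say how the solution sets of the subproblems fit together, nor which of their properties pass to the whole solution set. Global results usually require further structure. Connectedness is known under monotonicity assumptions (Lee et al. 1998; Zhong et al. 2013; Hieu 2018). For sufficiently regular convex optimization problems the solution sets are arranged like the faces of a simplex (Lovison and Pecci 2014; Hamada et al. 2020).

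We address both questions for continuous bifunctions that are convex in the second argument, on compact convex sets of finite dimension. No monotonicity is assumed. Our main result gives necessary and sufficient conditions for a system of sets to be homeomorphic to the system of weak, strong and proper solution sets of the subproblems of such a problem. Apart from Popovici's formula and elementary conditions, it is only required that a certain space, glued from the weak solution sets, split off a sphere in stable homotopy. For example, suppose that the weak solution sets of the subproblems omitting at least one criterion are the proper faces of a simplex. With three criteria, the whole solution set can then be any compact connected orientable surface bounded by the triangle, but not a Möbius band. With five criteria it cannot be the complex projective plane with an open simplex removed, although this manifold is orientable.

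In that result the dimension of the feasible set is not prescribed. When it equals $d\ge2$, we prove that the cohomology of the weak solution set in degree $k$ is detected by the subproblems with at most $d+k$ criteria. In particular, connectedness passes to the whole problem from the subproblems with at most $d$ criteria, and acyclicity from those with at most $2d-1$ criteria. Both numbers are sharp.

Several classical ideas enter the proofs. The necessity of our stable homotopy condition is in the spirit of the parametric fixed point theorem of Browder (1960) and of the fibrewise index of Dold (1974). The scalar model for its sufficiency is the theorem of Robbins (1967) that every nonempty closed subset of a ball is a fixed point set. The bound $2d-1$ uses the vanishing of the top homology of open manifolds, as topological Helly theorems do (see Montejano 2014).

Section 2 introduces the topological condition and makes it explicit for triangulable families. In Sect. 3 we relate the solution sets to the set of descent directions and prove the results for a given dimension. Section 4 contains the characterization.

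## 2 Essential families of compact sets

Let $n\ge2$ and $I_n:=\{1,\dots,n\}$. The letters $I,J$ always denote nonempty subsets of $I_n$. We write $\Delta$ for the standard simplex in $\mathbb R^n$, $\partial\Delta$ for its relative boundary, $\Delta_I$ for the face $\{\lambda\in\Delta\mid\operatorname{supp}\lambda\subseteq I\}$, and $\beta_I$ for the barycenter of $\Delta_I$. The indicator vector of $A\subseteq I_n$ is $1_A$. Put
$$E:=\Big\{z\in\mathbb R^n\;\Big|\;\sum_i z_i=0\Big\},\qquad M(z):=\{i\in I_n\mid z_i=\max_j z_j\}\quad(z\in\mathbb R^n).$$
Note that $M(z')\subseteq M(z)$ for all $z'$ close to $z$.

We use Čech cohomology and singular homology, with integer coefficients unless stated otherwise. A nonempty compact space is *$k$-acyclic* if its reduced cohomology vanishes in degrees at most $k$, and *acyclic* if this holds for all $k$. Thus $0$-acyclic means connected. Besides Alexander duality and other standard facts (see Spanier 1966), we need three results.

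- *The Vietoris–Begle theorem.* A continuous surjection of compact metrizable spaces with $k$-acyclic fibers induces isomorphisms in cohomology in degrees at most $k$.
- *Smale's theorem* (Smale 1957), in the following special case. Consider a continuous semialgebraic map from a compact semialgebraic set onto a connected one. If its fibers are connected, it is surjective on fundamental groups. If they are contractible, it is a homotopy equivalence.
- *Steenrod duality* (Kahn et al. 1977). Stable homotopy extends from finite complexes to a reduced homology theory $\pi^S_*$ on pointed compact metrizable spaces, with the following property. For every compact proper subset $A$ of $\mathbb S^q$ containing the base point, there is an isomorphism, natural with respect to inclusions,
$$\pi^S_k(A)\cong\pi_S^{\,q-k-1}(\mathbb S^q\setminus A),\tag{1}$$
where $\pi_S^*$ is reduced stable cohomotopy.

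An *increasing family* $(W_I)$ consists of nonempty closed subsets of a finite-dimensional compact metrizable space $K=W_{I_n}$, such that $W_J\subseteq W_I$ whenever $J\subseteq I$. We associate with it the compact spaces
$$Y:=\{(\lambda,x)\in\Delta\times K\mid x\in W_{M(\lambda)}\},\qquad Y_m:=\{(\lambda,x)\in Y\mid|\operatorname{supp}\lambda|\le m\},$$
and we put $\partial Y:=Y_{n-1}$. The space $Y_m$ is built only from the sets $W_I$ with $|I|\le m$; it is their homotopy colimit. Moving $\lambda$ along a segment to $\beta_{I_n}$ shows that the projection $Y\to K$ is a homotopy equivalence.

The other projection induces a map $Y/\partial Y\to\Delta/\partial\Delta=\mathbb S^{n-1}$. We call the family *essential* if
$$\pi^S_{n-1}(Y/\partial Y)\longrightarrow\pi^S_{n-1}(\mathbb S^{n-1})=\mathbb Z\quad\text{is surjective.}\tag{2}$$
This property depends only on the homeomorphism type of the family.

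We shall also use the set
$$X:=\{(z,x)\in E\times K\mid x\in W_{M(z)}\},$$
which is closed in $E\times K$. The substitution $\lambda_i=e^{z_i}/\sum_je^{z_j}$ identifies $X$ with $Y\setminus\partial Y$. Hence the map in (2) is induced by the projection $X^+\to E^+$ of one-point compactifications.

**Lemma 1** *Let $(W_I)$ be an increasing family, and let $K$ lie in the interior of the closed unit ball $B$ of $\mathbb R^N$, $N\ge1$.*

1° *If there is a continuous map $U:(E\times\mathbb R^N)\setminus X\to\partial B$ of degree one on $\{0_n\}\times\partial B$, then the family is essential.*

2° *If the family is essential and $N\ge n+3$, then there is a continuous map $u:E\times B\to\mathbb R^N$ with zero set $X$, such that $u(z,x)$ is a positive multiple of $x$ whenever $x\in\partial B$.*

*Proof* Choose a smaller concentric closed ball $B'$ containing $K$. Then
$$X^+\subseteq(E\times B')^+\subseteq(E\times\mathbb R^N)^+=\mathbb S^{n-1+N},$$
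and the projection $(E\times B')^+\to E^+$ is a homotopy equivalence. By (1), the family is essential if and only if the restriction
$$\pi_S^{N-1}\big((E\times\mathbb R^N)\setminus X\big)\longrightarrow\pi_S^{N-1}\big(E\times(\mathbb R^N\setminus B')\big)\cong\pi_S^{N-1}(\partial B)=\mathbb Z$$
is surjective. This proves 1°.

If $N\ge n+3$, the manifold $(E\times\mathbb R^N)\setminus X$ has dimension at most $2(N-1)-2$. By the Freudenthal suspension theorem, a class restricting to $1\in\mathbb Z$ is represented by a map $U$ as in 1°. Since $E$ is contractible, the restriction of $U$ to $E\times\partial B$ is homotopic to $(z,x)\mapsto x$. After changing $U$ on a collar of $E\times\partial B$, we may assume that $U(z,x)=x$ there. Put $u(z,x):=\operatorname{dist}((z,x),X)\,U(z,x)$ outside $X$, and $u:=0$ on $X$. □

We call a family *triangulable* if $K$ has a finite triangulation in which every $W_I$ is a subcomplex. For such families we compare (2) with the condition that
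$$H_{n-1}(Y,\partial Y)\longrightarrow H_{n-1}(\Delta,\partial\Delta)=\mathbb Z\quad\text{is surjective.}\tag{3}$$
For $n=2$, condition (3) says that some component of $K$ meets both $W_{\{1\}}$ and $W_{\{2\}}$.

A source of examples is the following. Let $V$ be a closed connected smooth manifold of dimension $n-1\ge2$. Triangulate $V$, remove the interior of a top-dimensional simplex, and identify the boundary of the remaining space $K$ with $\partial\Delta$. Put $W_I:=\Delta_I$ for $I\ne I_n$. We call $(W_I)$ the *family associated with $V$*.

**Theorem 1** *For triangulable increasing families the following assertions are true.*

1° *A family is essential if and only if some closed stably parallelizable $(n-1)$-manifold admits a map to $Y/\partial Y$ whose composition with the projection to $\mathbb S^{n-1}$ has degree one.*

2° *Condition* (2) *implies* (3). *For $n\le4$ they are equivalent.*

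3° *The family associated with $V$ satisfies* (3) *if and only if $V$ is orientable. If it is essential, then also $w_2(V)=0$. Hence* (3) *does not imply* (2) *for any $n\ge5$.*

*Proof* The space $Y/\partial Y$ is a finite complex. Assertion 1° is therefore the Pontryagin–Thom identification of stable homotopy with framed bordism, and it shows that (2) implies (3). Every integral homology class of degree at most three is represented by a closed oriented manifold (Thom 1954). Oriented manifolds of these dimensions are stably parallelizable, which gives 2°.

For 3°, consider the projection $(Y,\partial Y)\to(K,\partial\Delta)$. Over a point outside $\partial\Delta$ its fiber is a point. Over a point of $\partial\Delta$ with support $J$, its fibers in $Y$ and in $\partial Y$ are
$$\{\lambda\in\Delta\mid M(\lambda)\supseteq J\}\quad\text{and}\quad\{\lambda\in\partial\Delta\mid M(\lambda)\supseteq J\}.$$
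Both are star-shaped about $\beta_J$. By the Vietoris–Begle theorem, the map of finite complexes $Y/\partial Y\to K/\partial\Delta\simeq V$ induces isomorphisms in cohomology, hence in homology.

For $(\lambda,x)\in\partial Y$, both $\lambda$ and $x$ lie in $\Delta_{\operatorname{supp}\lambda}$. So the two projections $\partial Y\to\partial\Delta$ are homotopic. The map in (3) is thereby identified with the boundary map $H_{n-1}(K,\partial\Delta)\to H_{n-2}(\partial\Delta)$, which is surjective exactly when $V$ is orientable.

If the family is essential, we obtain a stable map $\mathbb S^{n-1}\to V$ representing the fundamental class. In reduced cohomology modulo two it is injective in degree $n-1$ and zero in degree $n-3$. Thus $Sq^2:H^{n-3}(V;\mathbb Z_2)\to H^{n-1}(V;\mathbb Z_2)$ vanishes. As $V$ is orientable, Wu's formula gives $w_2(V)=0$. For $n\ge5$, the manifold $\mathbb{CP}^2\times(\mathbb S^1)^{n-5}$ is orientable and has $w_2\ne0$. □

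## 3 Vector equilibrium problems in a given dimension

By a *convex equilibrium problem* we mean a nonempty compact convex subset $D$ of a Euclidean space, together with a continuous bifunction $f=(f_1,\dots,f_n):D\times D\to\mathbb R^n$. We require that $f(x,x)=0_n$ and that $f_i(x,\cdot)$ be convex, for all $x\in D$ and $i\in I_n$.

Write $f_I:=(f_i)_{i\in I}$, and read inequalities between vectors componentwise. For the subproblem governed by $f_I$, a point $x\in D$ is a

- *weak solution* if no $y\in D$ satisfies $f_I(x,y)<0$;
- *strong solution* if $f_I(x,y)\le0$ implies $f_I(x,y)=0$, for all $y\in D$;
- *proper solution* if $0$ is a properly minimal point of $f_I(x,D)$ in the sense of Geoffrion (1968).

For $|I|=1$ all three notions mean that $f_I(x,\cdot)\ge0$. The solution sets satisfy
$$\text{p-eq}(D\mid f_I)\subseteq\text{s-eq}(D\mid f_I)\subseteq\text{w-eq}(D\mid f_I).$$
Theorems 2 and 3 of Popovici (2017), applied to $f_I$, give
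$$\text{p-eq}(D\mid f_I)=\{x\in D\mid\exists\,\lambda\in\Delta:\ \operatorname{supp}\lambda=I,\ \langle\lambda,f(x,\cdot)\rangle\ge0\text{ on }D\},\tag{4}$$
$$\text{w-eq}(D\mid f_I)=\bigcup_{J\subseteq I}\text{p-eq}(D\mid f_J).\tag{5}$$

In this section $W_I:=\text{w-eq}(D\mid f_I)$ and $W:=W_{I_n}$. These sets are closed by continuity, and nonempty by the inequality of Fan (1972). They form an increasing family, to which the spaces $X$, $Y$ and $Y_m$ now refer.

Suppose that $d:=\dim D\ge1$. Choose affine coordinates in which $D$ lies in the interior of the unit ball $B$ of $\mathbb R^d$. For $x\in\mathbb R^d$ define the *descent cone* $T_i(x)$ as the set of all vectors $t(y-x)$, where $t>0$, $y\in\operatorname{int}D$, and, in case $x\in D$, also $f_i(x,y)<0$. It is an open convex cone, possibly empty, which does not contain the origin. By continuity, the sets
$$\Omega_i:=\{(x,v)\in\mathbb R^d\times\mathbb S^{d-1}\mid v\in T_i(x)\},\qquad\Omega:=\bigcup_{i\in I_n}\Omega_i$$
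are open. Moreover,
$$\bigcap_{i\in I}T_i(x)\ne\emptyset\iff x\notin W_I.\tag{6}$$
This is clear for $x\notin D$. If $x\in D$ and $v$ lies in the intersection, convexity gives $f_I(x,x+tv)<0$ for small $t>0$. Conversely, a point $y$ with $f_I(x,y)<0$ can be moved into $\operatorname{int}D$.

The next lemma describes the complement of $X$, whose dimension grows with $n$, by a manifold whose dimension does not.

**Lemma 2** *For every convex equilibrium problem with $\dim D=d\ge1$:*

1° *the space $(E\times\mathbb R^d)\setminus X$ is homotopy equivalent to $\Omega$;*

2° *the family $(W_I)$ is essential;*

3° *$\widetilde H^j(X^+)=0$ for $j\le n-d-1$.*

*Proof* Consider the open set
$$Z:=\{(z,x,v)\in E\times\mathbb R^d\times\mathbb S^{d-1}\mid v\in T_i(x)\text{ for all }i\in M(z)\}.$$
By (6), forgetting $v$ maps $Z$ onto $(E\times\mathbb R^d)\setminus X$. A vector $v$ allowed at $(z,x)$ is also allowed nearby. Combining such vectors by a partition of unity and normalizing, we obtain a continuous section $v(z,x)$. The cones are convex and omit the origin, so normalized segments deform $Z$ onto this section.

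Forgetting $z$ maps $Z$ to $\Omega$. Let $\psi=(\psi_1,\dots,\psi_n)$ be a partition of unity on $\Omega$ subordinate to the sets $\Omega_i$. Fix $(z,x,v)\in Z$ and put $J:=\{i\mid v\in T_i(x)\}$. Then $M(z)\subseteq J$, while $\psi(x,v)$ is nonnegative, nonzero, and supported in $J$. Consequently
$$M\big((1-t)z+t\psi(x,v)\big)\subseteq J\quad\text{for all }t\in[0,1].$$
Adding a multiple of $1_{I_n}$ does not change $M$. Thus $(x,v)\mapsto\psi(x,v)-\beta_{I_n}$ defines a section over $\Omega$, and segments in $E$ deform $Z$ onto it. This proves 1°.

For $x\in\partial B$ we have $\langle v(z,x),x\rangle<0$. Hence $U:=-v$ has degree one on $\{0_n\}\times\partial B$, and 2° follows from Lemma 1.

By Alexander duality in $\mathbb S^{n-1+d}$ and by 1°,
$$\widetilde H^j(X^+)\cong\widetilde H_{n+d-2-j}(\Omega).$$
The manifold $\Omega$ has dimension $2d-1$ and no compact component. Its homology therefore vanishes in degrees at least $2d-1$, which gives 3°. □

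**Theorem 2** *Consider a convex equilibrium problem with $\dim D=d\ge1$, and let $1\le m\le n$. The homomorphism $H^j(W)\to H^j(Y_m)$ induced by the projection is injective for $j\le m-d$ and bijective for $j<m-d$.*

*Proof* Let $m<r\le n$. The space $Y_r\setminus Y_{r-1}$ is the disjoint union, over $|I|=r$, of the spaces
$$\{(\lambda,x)\in Y\mid\operatorname{supp}\lambda=I\}.$$
Each of these is homeomorphic to the space $X$ of the subproblem governed by $f_I$, which we denote by $X_I$. Lemma 2 (3°), applied to these subproblems, gives
$$H^j(Y_r,Y_{r-1})\cong\bigoplus_{|I|=r}\widetilde H^j(X_I^+)=0\quad\text{for }j\le r-d-1.$$
The exact sequences of triples now show that $H^j(Y,Y_m)=0$ for $j\le m-d$. Since $Y\to W$ is a homotopy equivalence, the result follows from the exact sequence of the pair $(Y,Y_m)$. □

**Corollary 1** *Consider a convex equilibrium problem with $\dim D=d\ge2$, and let $0\le k\le d-1$. If $W_I$ is $k$-acyclic whenever $|I|\le d+k$, then $W$ is $k$-acyclic. In particular:*

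1° *if $W_I$ is connected whenever $|I|\le d$, then $W$ is connected;*

2° *if $W_I$ is acyclic whenever $|I|\le2d-1$, then $W$ is acyclic.*

*Proof* We may assume that $m:=d+k<n$. The space $Y_m$ projects onto the $(m-1)$-skeleton of $\Delta$ with $k$-acyclic fibers. This skeleton is $k$-acyclic, because $k\le m-2$. By the Vietoris–Begle theorem $Y_m$ is $k$-acyclic, and by Theorem 2 so is $W$. For 2°, recall that compact subsets of $\mathbb R^d$ have no cohomology in degrees at least $d$. □

**Corollary 2** *Consider a convex equilibrium problem with $\dim D=d\ge2$, where $D$ and $f$ are semialgebraic. If $W_I$ is contractible whenever $|I|\le2d-1$, then $W$ is contractible.*

*Proof* The set $W$ is triangulable, and acyclic by Corollary 1. It suffices to show that it is simply connected. For $d=2$ this is clear, since $W$ has the homotopy type of a graph.

Let $d\ge3$ and argue by induction on $n$. We may assume that $n\ge2d\ge d+3$ and that $W_I$ is contractible for all $I\ne I_n$. By Smale's theorem, $\partial Y\to\partial\Delta$ is a homotopy equivalence. Thus $\partial Y$ is simply connected.

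The sets $\{\lambda\in\partial\Delta\mid M(\lambda)\supseteq J\}$, $J\ne I_n$, divide $\partial\Delta$ into cells arranged like the proper faces of a simplex. The cell of $J$ corresponds to the face with vertex set $I_n\setminus J$. By (6), the fiber of $\partial Y\to W$ over $x$ is therefore the Alexander dual of the nerve $\mathcal N$ of the cones $T_1(x),\dots,T_n(x)$. Its reduced cohomology in degree $j$ is $\widetilde H_{n-3-j}(\mathcal N)$.

By the nerve theorem, $\mathcal N$ has the homology of an open subset of $\mathbb R^d$, which vanishes in degrees at least $d$. Taking $j=-1$ and $j=0$, we see that every fiber is nonempty and connected. Smale's theorem shows that $W$ is simply connected. □

None of the numbers in these corollaries can be lowered, even for vector variational inequalities with polynomial data.

**Example 1** Let $d\ge2$, $0\le k\le d-1$ and $n:=d+k$. We construct a problem on a $d$-dimensional box such that $W_I$ is contractible for all $I\ne I_n$, while $\widetilde H^k(W)\ne0$.

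Write $s=(s',s'')\in\mathbb R^k\times\mathbb R^{d-1-k}$. On $\mathbb R^{d-1}\times\mathbb R^k=\mathbb R^{n-1}$ consider the nondegenerate quadratic form
$$q(s,b):=\langle s',b\rangle+\|s''\|^2.$$
Choose a simplex $\Sigma$ with vertices $(a_i,b_i)$, $i\in I_n$, containing the origin in its interior. For a generic choice, every proper subset of the vertices has a nonsingular Gram matrix with respect to $q$.

Let $\Sigma_I$ be a proper face. If the restriction of $q$ to its affine hull had a critical point with value $0$, the barycentric coordinates of that point would lie in the kernel of the Gram matrix. So there is $\eta>0$ such that $q$ has no critical value in $[-2\eta,2\eta]$ on any proper face.

Choose $\rho>0$ with $\{\|s\|\le\rho,\ \|b\|\le\rho\}\subseteq\Sigma$, and then $\varepsilon>0$ with $\varepsilon^3<\min\{\eta,\rho^2\}$. Put $g(t):=t^3-\varepsilon^2t$, so that $|g|<\varepsilon^3$ on $[-\varepsilon,\varepsilon]$. Define
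$$F_i(s,t):=\big(s-a_i,\ g(t)-q(s,b_i)\big),\qquad f_i(x,y):=\langle F_i(x),y-x\rangle.$$
Let $D$ be the product of a cube containing all $a_i$ with an interval $[-L,L]$. Here $L>\varepsilon$ is so large that $g(L)>|q(s,b_i)|$ for all $i$ and all $s$ in the cube.

The scalar problem with weights $\lambda\in\Delta$ is solved exactly by the zeros of $\sum_i\lambda_iF_i$. Since $q$ is affine in $b$, relations (4) and (5) show that $W_I$ is the image of
$$G_I:=\{(s,b,t)\mid(s,b)\in\Sigma_I,\ q(s,b)=g(t)\}$$
under the projection that forgets $b$. This projection has convex fibers.

Let $I\ne I_n$. A partition of unity gives a smooth vector field on $\Sigma_I\cap\{|q|<2\eta\}$, tangent to all faces, along which $q$ has derivative one. Its flow identifies $\Sigma_I\cap\{|q|\le\eta\}$ with $(\Sigma_I\cap\{q=0\})\times[-\eta,\eta]$, the second coordinate being $q$.

Now $g^{-1}([-\eta,\eta])$ is an interval $[-t_0,t_0]$, outside which $g$ is strictly increasing. Hence $G_I$ is obtained from $\Sigma_I$ by replacing the factor $[-\eta,\eta]$ of this product by $[-t_0,t_0]$. Thus $G_I$ is homeomorphic to $\Sigma_I$, and $W_I$ is contractible by Smale's theorem.

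For the whole problem, consider the following cells in $\mathbb R^d$, of dimensions $k+1$ and $d-k$:
$$A:=\{s''=0,\ \|s'\|\le\rho,\ 0\le t\le\varepsilon\},\qquad A':=\{s'=0,\ \|s''\|\le\rho,\ -2\varepsilon\le t\le\varepsilon/2\}.$$
The sphere $\partial A$ lies in $W$. Indeed, for $t\in\{0,\varepsilon\}$ one can take $b=0$, and for $\|s'\|=\rho$ one can take $b=g(t)s'/\rho^2$.

The sphere $\partial A'$ misses $W$. Indeed, a point of $W$ with $s'=0$ satisfies $\|s''\|^2=g(t)$, whereas $g<\rho^2$ on $[-2\varepsilon,\varepsilon/2]$ and $g<0$ at both endpoints.

Finally, $\partial A'$ meets $A$ transversally in the single point $s=0$, $t=\varepsilon/2$. The two spheres have linking number $\pm1$, and so
$$\widetilde H^k(W)\cong\widetilde H_{d-1-k}(\mathbb S^d\setminus W)\ne0.$$

## 4 Characterization of the decompositions

Let $K$ be a finite-dimensional compact metric space. A *system* on $K$ consists of subsets $P_I,S_I,W_I$ of $K$, indexed by the nonempty subsets of $I_n$, with $W_{I_n}=K$. It is *realizable* if there are a convex equilibrium problem and a homeomorphism of $K$ onto $\text{w-eq}(D\mid f)$ that carries $P_I$, $S_I$ and $W_I$ onto $\text{p-eq}(D\mid f_I)$, $\text{s-eq}(D\mid f_I)$ and $\text{w-eq}(D\mid f_I)$, for every $I$.

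We consider the following conditions, required for all $I$ and $J$.

- (C1) $P_I\subseteq S_I\subseteq W_I=\bigcup_{J\subseteq I}P_J$.
- (C2) $P_I\cap P_J\subseteq P_{I\cup J}$ and $S_I\cap S_J\subseteq S_{I\cup J}$.
- (C3) $W_I$ is nonempty and closed, $S_I$ is a $G_\delta$ set, and $P_I$ is an $F_\sigma$ set.
- (C4) The increasing family $(W_I)$ is essential.

The next two lemmas use only (C1)–(C3). The first constructs the multipliers of the future solutions, and the second constructs their outcome sets.

For $k\in\mathbb N$ put
$$K_k:=\{x\in K\mid\text{for every }I,\text{ either }x\in W_I\text{ or }\operatorname{dist}(x,W_I)\ge1/k\}.$$
These sets are closed and cover $K$. Call $\lambda\in\Delta$ *$k$-balanced* if all its nonzero coordinates are at least $1/(nk)$. Let $\Lambda_k(x)$ be the convex hull of the $k$-balanced vectors $\lambda$ with $x\in P_{\operatorname{supp}\lambda}$.

**Lemma 3** *If* (C1)–(C3) *hold, there is a compact set $\Gamma\subseteq K\times\Delta$ whose sections $\Lambda(x):=\{\lambda\mid(x,\lambda)\in\Gamma\}$ are nonempty and convex, and such that:*

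1° *$\Lambda(x)\subseteq\Lambda_k(x)$ whenever $x\in K_k$;*

2° *$x\in P_I$ if and only if $\Lambda(x)$ contains a vector with support $I$.*

*Proof* By induction on $|I|$ we construct compact sets $\Gamma_I\subseteq W_I\times\Delta_I$, increasing with $I$. Their sections will satisfy 1°, and over every point of $P_I$ there will be a vector with support $I$. By (C1), $\Gamma_I$ then projects onto $W_I$.

For $|I|=1$ we have $P_I=W_I$, and we take $\Gamma_I:=W_I\times\{\beta_I\}$.

For $|I|\ge2$ let $\Gamma'$ and $W'$ be the unions of the sets $\Gamma_J$ and $W_J$ over $J\subsetneq I$. Put $\delta(x):=\operatorname{dist}(x,W')$. Write $P_I=\bigcup_{l\in\mathbb N}F_l$ with $F_l$ compact. Then
$$A:=(W_I\times\{0\})\cup\bigcup_{l\in\mathbb N}(F_l\times\{1/l\})$$
is compact. Let $\Gamma_I$ consist of all pairs $(x,(1-t)\nu+t\beta_I)$, where
$$(x,s)\in A,\qquad(x',\nu)\in\Gamma',\qquad\operatorname{dist}(x,x')=\delta(x),\qquad t=\min\{1,s+\delta(x)\}.$$
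This is a continuous image of a compact set, and it contains $\Gamma'$. Every $x\in P_I$ occurs with some $t>0$, hence with a vector of support $I$.

To check 1°, let $x\in K_k$. If $\delta(x)>0$, then $x\in W_I\setminus W'\subseteq P_I$ and $t\ge1/k$. The vector $(1-t)\nu+t\beta_I$ is then $k$-balanced with support $I$. If $\delta(x)=0$, then $x'=x$, so $\nu\in\Lambda_k(x)$. In this case either $t=0$, or $x\in P_I$ and $\beta_I\in\Lambda_k(x)$. In all cases the vector belongs to $\Lambda_k(x)$.

Let $\Gamma$ be obtained from $\Gamma_{I_n}$ by taking the convex hull of every section. It is compact by Carathéodory's theorem, and it satisfies 1° and the "only if" part of 2°. The support of a vector in $\Lambda_k(x)$ is a union of sets $J$ with $x\in P_J$. So the "if" part follows from 1° and (C2). □

**Lemma 4** *If* (C1)–(C3) *hold, there are continuous maps $c_l:K\to\mathbb R^n$, $l\in\mathbb N$, with $\|c_l\|\le1/l$, such that the sets*
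$$C(x):=\Big\{\sum_l\theta_lc_l(x)\;\Big|\;\theta_l\ge0,\ \sum_l\theta_l\le1\Big\}\tag{7}$$
*have the following properties for all $x\in K$ and all $I$:*

1° *$x\in P_I$ if and only if some $\lambda\in\Delta$ with support $I$ satisfies $\langle\lambda,c\rangle\ge0$ for all $c\in C(x)$;*

2° *$x\in S_I$ if and only if every $c\in C(x)$ with $c|_I\le0$ satisfies $c|_I=0$.*

*Proof* Take $\Lambda$ from Lemma 3. We define countably many maps of two kinds.

For every $a\in\mathbb Q^n$, the set of $x\in K$ such that $\langle\lambda,a\rangle>0$ for all $\lambda\in\Lambda(x)$ is open, since $\Gamma$ is compact. Choose a continuous function $\rho_a\ge0$ that is positive exactly on this set. The maps of the first kind are $x\mapsto\rho_a(x)a$.

For $i\in I$ put
$$A_{I,i}:=K\setminus\bigcup\{S_J\mid i\in J\subseteq I\}.$$
By (C3), this is a countable union of nonempty compact sets $F$, each contained in some $K_k$. Fix such an $F$ and such a $k$, and let
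$$a_F:=1_{I_n\setminus I}-\frac1{nk}1_{\{i\}}.$$
Then
$$\langle\lambda,a_F\rangle\ge0\quad\text{if $\lambda$ is $k$-balanced and $F\cap S_{\operatorname{supp}\lambda}\ne\emptyset$.}\tag{8}$$
Indeed, if $\operatorname{supp}\lambda\subseteq I$, the definition of $A_{I,i}$ forces $\lambda_i=0$. Otherwise $\langle\lambda,1_{I_n\setminus I}\rangle\ge1/(nk)$.

By (8), (C1) and Lemma 3 (1°), the bounded upper semicontinuous function
$$h(x):=\max\Big\{0,\ -\min_{\lambda\in\Lambda(x)}\langle\lambda,a_F\rangle\Big\}$$
vanishes on $F$. Therefore the nondecreasing function $\omega(r):=\sup\{h(x)\mid\operatorname{dist}(x,F)\le r\}$ tends to $0$ with $r$. Choose a continuous function $\bar\omega$ with $\bar\omega(0)=0$ and $\bar\omega(r)>\omega(r)$ for $r>0$. The maps of the second kind are
$$x\mapsto a_F+\bar\omega(\operatorname{dist}(x,F))\,1_{I_n}.$$

List the maps of both kinds as $c_1,c_2,\dots$, multiplied by positive constants so that $\|c_l\|\le1/l$. By construction, every nonzero vector $c_l(x)$ is of one of two types:

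- (a) $\langle\lambda,c_l(x)\rangle>0$ for all $\lambda\in\Lambda(x)$;
- (b) $c_l(x)$ is a positive multiple of some $a_F$ with $x\in F$, and $\langle\lambda,c_l(x)\rangle\ge0$ for all $\lambda\in\Lambda(x)$.

In particular, every $\lambda\in\Lambda(x)$ is nonnegative on $C(x)$. If $\lambda\in\Delta\setminus\Lambda(x)$, strict separation gives $a\in\mathbb Q^n$ with $\langle\lambda,a\rangle<0$ and $\rho_a(x)>0$. Thus the vectors of $\Delta$ that are nonnegative on $C(x)$ are exactly those of $\Lambda(x)$. Assertion 1° now follows from Lemma 3 (2°).

Suppose that $x\notin S_I$. By (C2), $I$ is not a union of sets $J$ with $x\in S_J$. Hence $x\in A_{I,i}$ for some $i\in I$, and $C(x)$ contains a positive multiple of a corresponding vector $a_F$. Its restriction to $I$ is nonpositive and nonzero.

Conversely, let $x\in S_I$, and let $c=\sum_l\theta_lc_l(x)\in C(x)$ satisfy $c|_I\le0$. By (C1) and Lemma 3 there is $\lambda\in\Lambda(x)\cap\Delta_I$. Since $\langle\lambda,c\rangle\le0$, no vector of type (a) has a positive coefficient in this sum. For every vector of type (b), relation (8) gives $\langle\beta_I,c_l(x)\rangle\ge0$. Hence $\langle\beta_I,c\rangle\ge0$, which forces $c|_I=0$. □

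**Theorem 3** *A system $(P_I,S_I,W_I)$ on a finite-dimensional compact metric space $K$ is realizable if and only if it satisfies* (C1)–(C4). *In that case it can be realized on a feasible set of dimension $n-1+\max\{2\dim K+1,\ n+3\}$.*

*Proof* We first prove necessity, for the solution sets of a convex equilibrium problem. Condition (C1) is (5) together with the inclusions between the three types of solutions.

For proper solutions, (C2) follows from (4) by averaging two multipliers. If $x\in S_I\cap S_J$ and $f_{I\cup J}(x,y)\le0$, then both $f_I(x,y)$ and $f_J(x,y)$ vanish. This gives (C2) for strong solutions.

We already know that $W_I$ is nonempty and closed. By (4), $P_I$ is the projection of a $\sigma$-compact subset of $\Delta\times D$. The set $D\setminus S_I$ is the union over $l\in\mathbb N$ of the projections of the compact sets
$$\Big\{(x,y)\in D\times D\;\Big|\;f_I(x,y)\le0,\ \sum_{i\in I}f_i(x,y)\le-1/l\Big\}.$$
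Thus (C3) holds. Condition (C4) is Lemma 2 (2°) when $\dim D\ge1$. It is obvious when $D$ is a point, since then $Y=\Delta$.

To prove sufficiency, assume (C1)–(C4) and put $N:=\max\{2\dim K+1,n+3\}$. By the Menger–Nöbeling theorem, we may suppose that $K$ lies in the interior of the unit ball $B$ of $\mathbb R^N$. Let $u$ be the map given by Lemma 1 (2°). Extend the maps $c_l$ of Lemma 4 continuously to $B$, keeping $\|c_l\|\le1/l$, and define $C(x)$ by (7) for all $x\in B$.

Let $Q$ be the closed unit ball of $E$. For $x\in B$ and $z\in Q$ put
$$\tau(x,z):=\min_{c\in C(x)}\ \max_{j\in I_n}(c+z)_j,\qquad\varphi(x,z):=\tau(x,z)1_{I_n}-z.$$
The function $\tau(x,\cdot)$ is a scalarizing functional of the type studied by Gerth and Weidner (1990). It is convex because $C(x)$ is convex. The sum in (7) depends continuously on $(x,\theta)$, where $\theta$ ranges over a set that is compact in the product topology. So the minimum is attained and $\tau$ is continuous.

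We need two properties of $\varphi$. The first is
$$\varphi(x,Q)+\mathbb R^n_+=C(x)+\mathbb R^n_+.\tag{9}$$
Indeed, if $c$ attains the minimum defining $\tau(x,z)$, then $\varphi(x,z)\ge c$. Conversely, let $c\in C(x)$, and let $z$ be the orthogonal projection of $-c$ onto $E$. Then $z\in Q$, and all coordinates of $c+z$ are equal. Hence $\varphi(x,z)\le c$.

The second property is
$$(z,x)\in X\ \Longrightarrow\ \varphi(x,z)\ge0_n.\tag{10}$$
Indeed, if $x\in W_{M(z)}$, then (C1) and Lemma 4 (1°) give $\lambda\in\Delta_{M(z)}$ that is nonnegative on $C(x)$. For every $c\in C(x)$,
$$\max_j(c+z)_j\ge\langle\lambda,c+z\rangle\ge\langle\lambda,z\rangle=\max_jz_j,$$
which proves (10). Since $0_n\in C(x)$, we obtain in particular $\varphi(x,0_n)=0_n$ for all $x\in K$.

Now let $D:=B\times Q$ and define
$$f_i\big((x,z),(x',z')\big):=\varphi_i(x,z')-\varphi_i(x,z)+\langle z,z'-z\rangle+\langle u(z,x),x'-x\rangle.\tag{11}$$
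This is a convex equilibrium problem, and $\dim D=N+n-1$.

Let $(x,z)$ be a weak solution. For $z'=z$, all components of (11) equal $\langle u(z,x),x'-x\rangle$. This quantity must therefore be nonnegative for all $x'\in B$. That is impossible for $x\in\partial B$, where $u(z,x)$ is a positive multiple of $x$. Hence $x\in\operatorname{int}B$ and $u(z,x)=0$. Thus $(z,x)\in X$, and in particular $x\in K$.

By (10), for every $i$ we then have
$$f_i\big((x,z),(x,0_n)\big)=-\varphi_i(x,z)-\|z\|^2\le-\|z\|^2.$$
As $(x,z)$ is a weak solution, $z=0_n$. Consequently all solutions of all subproblems lie in $K\times\{0_n\}$.

Finally, let $x\in K$. Then $(0_n,x)\in X$, so $u(0_n,x)=0$ and
$$f\big((x,0_n),(x',z')\big)=\varphi(x,z').$$
By (4), (9) and Lemma 4 (1°), the point $(x,0_n)$ is a proper solution for $f_I$ exactly when $x\in P_I$. By (9) and Lemma 4 (2°), it is a strong solution exactly when $x\in S_I$. By (5) and (C1), it is a weak solution exactly when $x\in W_I$. Hence $x\mapsto(x,0_n)$ realizes the system. □

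**Corollary 3** *An increasing family is homeomorphic to the family of weak solution sets of the subproblems of a convex equilibrium problem if and only if it is essential. For triangulable families with $n\le4$, this holds if and only if* (3) *is satisfied. For every $n\ge5$ there is a triangulable family that satisfies* (3) *and does not occur.*

*Proof* For an increasing family, the system $P_I:=S_I:=W_I$ satisfies (C1)–(C3). Apply Theorems 3 and 1. □

*Remark 1* With three or four criteria, the family associated with a manifold $V$ occurs exactly when $V$ is orientable. Taking for $V$ the real projective plane excludes the Möbius band. With five criteria, the family associated with $\mathbb{CP}^2$ does not occur. These restrictions concern the way the subproblems fit together. Taken alone, every nonempty finite-dimensional compact metric space $K$ is a weak solution set, because the constant family $W_I=K$ is essential.

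*Remark 2* The bifunction (11) is in general neither monotone nor affine in its second argument. Conditions (C1)–(C4) remain necessary for convex multi-criteria problems and for vector variational inequalities with continuous data on compact convex sets of finite dimension, but we do not claim that they suffice in those classes. When the dimension of the feasible set is prescribed, Theorem 2 imposes further restrictions, and we do not have a complete list of them.
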